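\documentclass[aps,pre,onecolumn,notitlepage,11pt]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\copt}{C_\text{opt}}
\newcommand{\ceq}{C_\text{eq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{The price of anarchy of wide directed lattices approaches its worst-case value just below the percolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Selfish routing raises the average cost of using a network by at most a known worst-case factor, equal to $4/3$ for linear costs. Simulations by Skinner suggested that on a directed lattice with a random fraction of congestible links, this ``price of anarchy'' (POA) is largest at the percolation threshold. Here I prove that the position of the peak converges to the threshold and that its height converges to the worst-case factor. This holds in every dimension and for every power-law cost, provided that the width of the lattice grows at least as a suitable power of its length, and subexponentially. It also holds at Skinner's fixed aspect ratio, for linear costs in ten or more dimensions and for sufficiently steep power laws on the square lattice. At superpolynomial, subexponential widths there are further peaks, whose heights for linear costs tend to $8/7, 12/11, \dots$. These results follow from a criterion for worst-case inefficiency in general random layered networks. The peak in the low-dimensional, linear-cost systems that Skinner simulated is not covered.
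\end{abstract}

\maketitle

\section{Introduction}

Drivers who choose their own routes crowd onto the fastest roads, and the average trip can then take longer than it would under central planning. The ratio of the two average times is called the price of anarchy (POA). Its largest possible value is known exactly. For linear costs it is $4/3$ \cite{RT}, and for polynomial costs it is a constant that depends only on the degree \cite{R}. Both bounds are attained by Pigou's network of two parallel roads \cite{Pigou}. The bounds do not say, however, whether a large disordered network ever comes close to them.

Skinner \cite{Skinner} approached this question by mixing Pigou's two kinds of road at random on a directed lattice. His simulations and scaling arguments indicated that the POA has a peak which, in a large system, becomes infinitely sharp and sits at the percolation threshold of the congestible roads. He also raised the cases of other aspect ratios, other topologies and nonlinear costs. Rose, O'Dea and Hopcraft \cite{Rose} observed several localized peaks in related simulations. They explained them with a simplified network of non-overlapping paths, sorted by the number of congestible links that each contains. To my knowledge, neither the position nor the height of such a peak has been established on a lattice.

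The rigorous results closest to this problem concern different settings. Valiant and Roughgarden \cite{VR} showed that in dense random graphs, at a suitably chosen traffic rate, deleting links can improve the equilibrium by a constant factor, which is near $4/3$ for some parameters. This effect also occurs in expanders \cite{CYZ}. In the opposite direction, the POA of any fixed network with polynomial costs tends to $1$ in light traffic and in heavy traffic \cite{CCMS}.

In this paper I show that, for a broad family of lattices, Skinner's peak converges to the percolation threshold and is asymptotically \emph{as high as the POA of any network with the same costs}. The family includes all dimensions and all power-law costs when the lattice is sufficiently wide, but not exponentially wide. At Skinner's own aspect ratio it includes linear costs in ten or more dimensions, and sufficiently steep costs on the square lattice. Theorem \ref{thm:lattice} gives the precise conditions and the limiting shape of the peak. I do not settle the two cases simulated in Ref.\ \cite{Skinner}, which have linear costs and a fixed aspect ratio in two and three dimensions. For those I prove only that the POA tends to $1$ below the threshold.

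The mechanism is not tied to a lattice. Theorem \ref{thm:general} gives conditions under which a random layered network behaves like Pigou's two roads, the main one being that percolating paths are locally rare. Its proof rests on an inequality, Lemma \ref{lem:gain}, that bounds from below the conductance gained by allowing each driver to use one slow road. As in Ref.\ \cite{Skinner}, I use the vocabulary of road traffic throughout.

\section{Model}
\label{sec:model}

A \emph{layered network} is a finite directed graph whose vertices lie in layers $0,1,\dots,T$, and whose edges, or roads, each lead from one layer to the next. A \emph{route} is a path from layer $0$ to layer $T$. A flow $x$ assigns nonnegative traffic to each route, and $x_e$ denotes the total traffic on the road $e$. The network must carry one unit of traffic.

Fix $\alpha>0$. Independently of the others, each road is \emph{congestible} with probability $p$, in which case its commute time is $c_e(x_e)=x_e^\alpha$. Otherwise it is \emph{constant}, with $c_e=1$. A path made only of congestible roads will be called \emph{fast}. The average commute time is $C=A+B$, where
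\be
A(x)=\sum_{e \text{ constant}} x_e, \qquad B(x)=\sum_{e \text{ congestible}} x_e^{\alpha+1}.
\ee
The optimum minimizes $A+B$ among unit flows. In an equilibrium every used route is a quickest one, which is equivalent to minimizing $A+B/(\alpha+1)$ \cite{BMW}. By strict convexity all equilibria have the same traffic on congestible roads, and hence the same $A$ and $B$. The POA is $P=\ceq/\copt$, and I write $\bar P(p)=\E P$ for its average over configurations.

The worst-case bound \cite{RT,R} is
\be
1\le P\le \Lambda=\frac{1}{1-\kappa}, \qquad \kappa=\alpha(\alpha+1)^{-1-1/\alpha}.
\label{eq:worst}
\ee
The short proof of Ref.\ \cite{CSS} applies to every real $\alpha>0$. If $x$ is an equilibrium and $y$ is the optimum, then $y_ex_e^\alpha\le y_e^{\alpha+1}+\kappa x_e^{\alpha+1}$ gives $\ceq\le\sum_e y_ec_e(x_e)\le\copt+\kappa\ceq$. For $\alpha=1$ one has $\Lambda=4/3$, and for large $\alpha$ one has $\Lambda\sim\alpha/\ln\alpha$.

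The main example is the directed body-centered cubic lattice in $d+1$ dimensions, with length $T$, width $W$ and periodic sides. Its vertices are the pairs $(z,t)$ with $0\le t\le T$ and $z\in(\mathbb Z/2W\mathbb Z)^d$, where every coordinate of $z$ has the parity of $t$. Roads lead from $(z,t)$ to $(z+u,t+1)$ for all $u\in\{-1,1\}^d$. Each layer has $W^d$ vertices, and transverse distances are measured in the maximum norm. The square lattice of Ref.\ \cite{Skinner} is the case $d=1$, $T=2W$, $\alpha=1$.

On the corresponding infinite lattice, let $\sigma_n(p)$ be the probability that a fast path of $n$ steps starts at the origin. The directed percolation threshold $p_c\in(0,1)$ is the supremum of the values of $p$ for which $\sigma_n(p)\to0$.

\section{Electrical Circuit Analogy and Two Inequalities}
\label{sec:circuit}

\subsection{Conductances}

Skinner observed that a congestible road acts as a resistor in series with a diode. I use this analogy to assign a conductance to any family $\Gamma$ of routes, each of which contains a congestible road. Let $q=1+1/\alpha$. Call a set of road lengths $\rho_e\ge0$ \emph{admissible} for $\Gamma$ if it vanishes on constant roads and gives every route in $\Gamma$ total length at least $1$. As in Duffin's theory of extremal length \cite{Duffin}, define
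\be
G(\Gamma)=\min_{\rho \text{ admissible}}\ \sum_e\rho_e^{\,q}.
\ee
The empty family has conductance $0$. Three elementary properties will be needed.

\begin{itemize}
\item[(G1)] For nonempty $\Gamma$, the least value of $B$ among flows of size $J$ on $\Gamma$ is $J^{\alpha+1}G(\Gamma)^{-\alpha}$.
\item[(G2)] $G$ is increasing and subadditive in $\Gamma$. It is additive over families that share no road.
\item[(G3)] A nonempty family has $G\ge T^{-1/\alpha}$. If $r$ congestible roads are common to all its routes, then $G\le r^{-1/\alpha}$.
\end{itemize}

For (G1), H\"older's inequality with the best $\rho$ gives $J\le\sum_e\rho_ex_e\le G^{1/q}B^{1/(\alpha+1)}$. Conversely, let $x$ minimize $B$ among unit flows on $\Gamma$. The first-order condition says that setting $\rho_e=x_e^\alpha/B$ on congestible roads is admissible, so $G\le B^{-1/\alpha}$. For (G2), take the maximum of two sets of lengths, or restrict one set to the roads of a subfamily. The first part of (G3) follows from (G1) by using a single route. The second follows by giving each common road length $1/r$.

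Let $G_k$ be the conductance of the routes with at most $k$ constant roads, where $k<T$, and put $G_{-1}=0$. When these conductances are widely separated, the network reduces to Pigou's example in series with a fixed delay $k$. This is the picture of Ref.\ \cite{Rose}, except that routes may now overlap. With $g_*=(\alpha+1)^{1/\alpha}$, define
\be
\Pi_k(g)=
\begin{cases}
\dfrac{k+\min(1,g^{-\alpha})}{k+1-\kappa g}, & 0<g\le g_*,\\[2ex]
1, & g\ge g_*.
\end{cases}
\label{eq:profile}
\ee
In particular $\Pi_0(1)=\Lambda$.

\begin{lemma}
\label{lem:pigou}
Fix $k\ge0$ and $g>0$. Along any sequence of networks and configurations with $T>k+1$ for which $G_{k-1}\to0$, $G_k\to g$ and $G_{k+1}\to\infty$, one has $P\to\Pi_k(g)$. Moreover, $P=1$ in every configuration with $G_0\ge g_*$.
\end{lemma}

\begin{proof}
For $s>0$, let $\Phi(s)$ be the minimum of $A+sB$ over unit flows, and let
\be
\phi(s)=k+\min_{0\le J\le1}\left[1-J+sJ^{\alpha+1}g^{-\alpha}\right].
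\label{eq:phi}
\ee
Send traffic $J$ along the flow given by (G1) for $G_k$, and traffic $1-J$ along the one for $G_{k+1}$. Then $A\le k+1-J$, and Minkowski's inequality gives $B\le J^{\alpha+1}g^{-\alpha}+o(1)$. Hence $\limsup\Phi(s)\le\phi(s)$.

A minimizing flow therefore has bounded $B$. Let $J$ and $J'$ be its traffic on routes with at most $k$ and at most $k-1$ constant roads, respectively. Then $A\ge k+1-J-kJ'$. Property (G1) gives $B\ge J^{\alpha+1}G_k^{-\alpha}$ and $J'\to0$. It follows that $\Phi(s)\to\phi(s)$.

At $s=1$ the minimum in Eq.\ (\ref{eq:phi}) is at $J=\min(1,g/g_*)$. So $\copt$ tends to $k+1-\kappa g$ if $g\le g_*$, and to $k+g^{-\alpha}$ otherwise.

Now let $x$ be an equilibrium and put $s_0=1/(\alpha+1)$. Then $\Phi(s)\le\Phi(s_0)+(s-s_0)B(x)$ for all $s>0$. The minimizer in Eq.\ (\ref{eq:phi}) is unique, so $\phi$ is differentiable, and this inequality forces $B(x)\to\phi'(s_0)$. At $s_0$ the minimizer is $J=\min(1,g)$. Thus
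\[
\ceq=\Phi(s_0)+(1-s_0)B(x)\to k+1-J+J^{\alpha+1}g^{-\alpha}=k+\min(1,g^{-\alpha}).
\]

Finally, suppose that $G_0\ge g_*$ and $s\le1$. A unit flow with traffic $J$ on fast routes has $A+sB\ge1-J+sJ^{\alpha+1}G_0^{-\alpha}$. This bound is strictly decreasing on $[0,1]$ and can be attained at $J=1$. So the equilibrium and the optimum both use only fast routes, and both cost $G_0^{-\alpha}$.
\end{proof}

The difficulty is to show that the conductances separate. Counting routes is not enough, because near the threshold the resistance of a cluster is known only up to powers of $T$. The next two lemmas avoid the need to know it.

\subsection{The gain from one constant road}

Both lemmas use the following setting, which I call a \emph{window}. Choose layers $t_1$ and $t_2\ge t_1+2$, and a nonempty set $E$ of roads between them. Roads in $E$ are congestible independently with probability $p$, and the types of all other roads are frozen. Fix any family $\mathcal I$ of paths from layer $0$ to layer $t_1$, and any family $\mathcal O$ of paths from layer $t_2$ to layer $T$. Consider the routes that consist of a path in $\mathcal I$, then a path in $E$, then a path in $\mathcal O$. Let $H_j$ be the conductance of those with at most $j$ constant roads in $E$. Put
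\[
\theta=\Pr(H_0>0),
\]
and assume $\theta>0$. When the window is the whole network, $H_j=G_j$ and $\theta$ is the probability that a fast route exists.

\begin{lemma}
\label{lem:gain}
For every window and every nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$,
\be
\E f(2^qH_1)\ \ge\ \left(1+\ln\frac1\theta\right)\E f(H_0).
\label{eq:gain}
\ee
\end{lemma}

The idea is that permission to use one constant road is worth as much, up to the factor $2^q$, as permission to redraw all roads beyond a point that is chosen in hindsight.

\begin{proof}
Number the roads of $E$ as $1,\dots,n$ in order of their layers. Let $K\subseteq E$ be the set of constant roads, and write $H_j(K)$ to show the dependence on it. Note that $H_0(K)$ is nonincreasing in $K$. For $U,V\subseteq E$ define
\[
U\oplus_tV=\{e\in U:e<t\}\cup\{e\in V:e>t\},\qquad F(U,V)=\max_{1\le t\le n}H_0(U\oplus_tV).
\]

\emph{Step 1: there are disjoint sets $U,V\subseteq K$ with $F(U,V)\le2^qH_1(K)$.}
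Let $\rho$ attain the minimum that defines $H_1(K)$. Put $e\in K$ into $U$ if its starting vertex can be reached, with total length less than $1/2$, by a path in $\mathcal I$ followed by a possibly empty path in $E\setminus K$. Put $e\in K$ into $V$ if from its end vertex there is a possibly empty path in $E\setminus K$ followed by a path in $\mathcal O$, again with total length less than $1/2$. A road in both sets would lie on a route of length less than $1$ with exactly one road in $K$. So $U$ and $V$ are disjoint.

Fix $t$, and let $\gamma$ be a route of the window that avoids $U\oplus_tV$. If $\gamma$ has at most one road in $K$, its length is at least $1$. Otherwise let $e<e'$ be its first and last roads in $K$. Either $e<t$ or $e'>t$. In the first case $e\notin U$, so the part of $\gamma$ before $e$ has length at least $1/2$. In the second case $e'\notin V$, and the same holds for the part after $e'$. Since $\rho$ vanishes on $U\oplus_tV\subseteq K$, the lengths $2\rho$ are admissible for $H_0(U\oplus_tV)$. This proves the claim.

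\emph{Step 2: if $K'$ is an independent copy of $K$, then $2^qH_1(K)$ stochastically dominates $F(K,K')$.}
Here I use the splitting method of van den Berg and Kesten \cite{BK}. Fix $h\ge0$. Let $\mathcal E_j$ be the event that $F(U,V)\le h$ for some $U\subseteq K$ and some $V$ whose roads $e\le j$ lie in $K'$ and whose roads $e>j$ lie in $K\setminus U$. By Step 1, $\mathcal E_0$ contains the event $2^qH_1(K)\le h$. By monotonicity, $\mathcal E_n$ is the event $F(K,K')\le h$.

To compare $\mathcal E_{j-1}$ with $\mathcal E_j$, condition on $K$ and $K'$ away from road $j$. If some suitable pair $(U,V)$ does not use $j$, both events occur. Otherwise $\mathcal E_{j-1}$ has conditional probability $0$ or $1-p$. In the latter case some suitable pair has $j$ in exactly one of $U$ and $V$. That pair realizes $\mathcal E_j$ whenever $j\in K$ or whenever $j\in K'$, respectively, so $\mathcal E_j$ has conditional probability at least $1-p$. Hence $\Pr(\mathcal E_0)\le\Pr(\mathcal E_n)$, as claimed.

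\emph{Step 3: the value of hindsight.}
This step adapts the reverse maximal inequality of Stein and Gundy \cite{SG}. Put $Z=f(H_0(K))$ and $\bar Z=\E Z$, which may be assumed positive. Let $\mathcal F_t$ be the information in the types of roads $1,\dots,t$, and define
\[
M_t=\E\left[f(H_0(K\oplus_tK'))\mid K\right],\qquad M^*=\max_tM_t.
\]
Step 2 gives $\E f(2^qH_1)\ge\E f(F(K,K'))\ge\E M^*$.

The variable $M_t$ is the mean of $Z$ given $\mathcal F_{t-1}$, with road $t$ forced to be congestible. By monotonicity it is at least as large as both $\E[Z|\mathcal F_{t-1}]$ and $\E[Z|\mathcal F_t]$. In particular $M^*\ge\max(\bar Z,Z)$.

For $\lambda\ge\bar Z$, consider the event that $t$ is the first index with $M_t>\lambda$. This event is determined by $\mathcal F_{t-1}$. On it $\E[Z|\mathcal F_{t-1}]\le\lambda$, because this conditional mean equals $\bar Z$ if $t=1$ and is at most $M_{t-1}$ otherwise. Summing over $t$ gives
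\[
\lambda\Pr(M^*>\lambda)\ \ge\ \E[Z;M^*>\lambda]\ \ge\ \E[Z;Z>\lambda].
\]
Dividing by $\lambda$ and integrating over $\lambda\ge\bar Z$ yields $\E M^*\ge\bar Z+\E[Z\ln(Z/\bar Z)]$. Finally, $Z$ vanishes outside an event of probability $\theta$. Jensen's inequality on that event gives $\E[Z\ln(Z/\bar Z)]\ge\bar Z\ln(1/\theta)$.
\end{proof}

\subsection{Rare connections conduct poorly}

The second inequality will ensure that no single cluster carries an appreciable share of the traffic.

\begin{lemma}
\label{lem:bottle}
For every window, every integer $r\ge0$ and every $\beta\in(0,1)$,
\be
\Pr\left(H_0>(r+1)^{-1/\alpha}\right)\ \le\ p^{-r}(1-\beta)^{-r-1}\,\theta^{1+\beta}.
\ee
\end{lemma}

\begin{proof}
The argument uses Menshikov's decomposition of a connection at its pivotal edges \cite{Men}. Merge the end vertices of the paths in $\mathcal I$ into one vertex $o$, and merge the starting vertices of the paths in $\mathcal O$ into $o'$. Write $v\to w$ if a fast path in $E$ leads from $v$ to $w$. Then $H_0>0$ exactly when $o\to o'$. On this event, call a road a \emph{bottleneck} if it lies on every fast path from $o$ to $o'$, and let $N$ be the number of bottlenecks. By (G3) it suffices to bound $\Pr(o\to o',\,N\le r)$.

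Let $\pi(v)=\Pr(v\to o')$ and $R_\lambda=\{w:\pi(w)\ge\lambda\}$. Reveal the roads layer by layer until a fast path from $v$ first reaches $R_\lambda$. The later roads are still unrevealed, so
\be
\Pr(v\to R_\lambda)\le\pi(v)/\lambda.
\label{eq:hit}
\ee

List the bottlenecks in order as $e_j=(u_j,v_j)$, $1\le j\le N$, and set $v_0=o$ and $u_{N+1}=o'$. Define $Y_j=\pi(u_{j+1})/\pi(v_j)$ for $0\le j\le N$, and $Y_j=1$ for $j>N$. Since $\pi(u_j)\ge p\,\pi(v_j)$,
\be
\prod_{j=0}^NY_j\ge p^N/\theta.
\label{eq:prod}
\ee

I claim that, given $o\to o'$, $N\ge j$ and $e_1,\dots,e_j$, the probability that $Y_j\ge\lambda$ is at most $1/\lambda$. Let $Q$ be the set of vertices reached from $o$ by fast paths that avoid $e_j$, with $Q=\emptyset$ if $j=0$. Condition further on $Q$ and on the types of all roads that start in $Q$. These data determine $e_1,\dots,e_{j-1}$. Since $o'\notin Q$, no fast path from $v_j$ to $o'$ meets $Q$. The only remaining condition is therefore that $v_j\to o'$ in the network with $Q$ removed, whose roads are otherwise unconditioned.

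There is no bottleneck between $v_j$ and $u_{j+1}$. By Menger's theorem these vertices coincide or are joined by two fast paths that share no road, and both paths avoid $Q$. Extend one of them to $o'$. If $Y_j\ge\lambda$, the events $v_j\to o'$ and $v_j\to R_{\lambda\pi(v_j)}$ thus occur on disjoint sets of roads. The van den Berg--Kesten inequality \cite{BK} bounds the probability of such a disjoint occurrence by the product of the two probabilities. Together with Eq.\ (\ref{eq:hit}), this proves the claim.

The claim bounds the conditional mean of $Y_j^\beta$ by $1/(1-\beta)$. When $N\ge j$, the variables $Y_0,\dots,Y_{j-1}$ are determined by $e_1,\dots,e_j$. Successive conditioning therefore gives
\[
\E\Big[\prod_{j=0}^rY_j^\beta\ \Big|\ o\to o'\Big]\le(1-\beta)^{-r-1}.
\]
When $N\le r$ the product is at least $p^r\theta^{-\beta}$, by Eq.\ (\ref{eq:prod}). Markov's inequality completes the proof.
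\end{proof}

\section{Results}
\label{sec:results}

\subsection{The peak and its height}

\begin{theorem}
\label{thm:lattice}
Fix $d\ge1$ and $\alpha>0$. Let the length $T$ of the lattice tend to infinity in one of the following settings:
\begin{itemize}
\item[(i)] $W\ge T^a$ for some fixed $a>1+2/(\alpha d)$, and $\ln W=o(T)$;
\item[(ii)] $T=2W$, $d=1$ and $\alpha>\alpha_0$, where $\alpha_0$ is a finite absolute constant;
\item[(iii)] $T=2W$, $d\ge9$ and $\alpha>6/d$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(a)] For every $\eta>0$, $\bar P(p)\to1$ uniformly over $p\notin(p_c-\eta,p_c)$.
\item[(b)] For every $g>0$ there is a sequence $p<p_c$, with $p\to p_c$, along which $G_0\to g$ and $P\to\Pi_0(g)$ in probability.
\item[(c)] In setting (i), if also $\ln W/\ln T\to\infty$, then (b) holds with $G_k$ and $\Pi_k$ for every fixed $k\ge0$.
\end{itemize}
In particular, in all three settings
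\be
\max_p\bar P(p)\ \longrightarrow\ \Lambda=\frac{(\alpha+1)^{1+1/\alpha}}{(\alpha+1)^{1+1/\alpha}-\alpha},
\label{eq:main}
\ee
and the maximizing values of $p$ tend to $p_c$ from below.
\end{theorem}

Equation (\ref{eq:main}) follows from Eq.\ (\ref{eq:worst}) and part (b) with $g=1$. Part (a) then locates the maximizers. The peaks in part (c) have heights $\Pi_k(1)=(k+1)/(k+1-\kappa)$, which for linear costs are
\[
\frac43,\quad\frac87,\quad\frac{12}{11},\quad\frac{16}{15},\quad\dots
\]

The result has a simple interpretation. In these geometries the critical lattice has so many fast routes that no driver needs a constant road. Slightly below $p_c$ the fast routes become rare, and at some point their total conductance falls to $1$. Selfish drivers still all use them, and the commute takes time $1$. Meanwhile the routes with one constant road are, by Lemma \ref{lem:gain}, so plentiful that they hardly congest, and they also take time close to $1$. The two classes of routes play the parts of Pigou's two roads. The later peaks repeat this competition between routes with $k$ and $k+1$ constant roads.

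\subsection{A rule for general networks}

To make this argument precise, suppose that a layered network comes with sets of roads $\D_1,\dots,\D_m$, called \emph{districts}. Suppose that each district shares roads with at most $\Delta$ districts, counting itself.

\begin{theorem}
\label{thm:general}
Fix an integer $k\ge0$ and positive constants $\alpha,g,\delta,p_0,\Delta$. Consider a sequence of layered networks with districts, with $T\to\infty$ and $p\ge p_0$. Assume that:
\begin{itemize}
\item[(H1)] with probability tending to $1$, every route with at most $k$ constant roads lies within some district;
\item[(H2)] for each district and each stretch of $\lfloor T/(k+1)\rfloor$ consecutive steps, the probability that a fast path in the district crosses the stretch is at most $T^{-1/\alpha-\delta}$;
\item[(H3)] $\E\min(G_k,2g)\to g$.
\end{itemize}
Then $G_{k-1}\to0$, $G_k\to g$, $G_{k+1}\to\infty$ and $P\to\Pi_k(g)$, all in probability.
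\end{theorem}

For $k=0$ and $g=1$, the hypotheses ask that fast routes be localized, locally rare, and just sufficient in total to carry the traffic. Any such sequence of networks is asymptotically a worst case for selfish routing.

\begin{proof}
Let $G_j(\D_i)$ be the conductance of the routes in $\D_i$ with at most $j$ constant roads, and put
\[
X_{ij}=\min\left(G_j(\D_i),1\right),\qquad S_j=\sum_i\E X_{ij}.
\]
The districts can be split into at most $\Delta$ classes, each consisting of disjoint districts. In some class the sum of the $X_{ij}$ has mean at least $S_j/\Delta$. Its terms are independent and lie in $[0,1]$, so its variance is at most its mean. By (G2) and Chebyshev's inequality,
\be
S_j\to\infty\quad\text{implies}\quad G_j\to\infty\text{ in probability}.
\label{eq:diverge}
\ee
This implication uses none of (H1)--(H3) and no condition on $p$. For $j\le k$, subadditivity and (H1) also show that $S_j\to0$ implies $G_j\to0$ in probability. Both statements apply along subsequences. By (H3), $S_k$ is therefore eventually bounded away from $0$ and $\infty$.

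\emph{Separation of the conductances.}
Choose $k+1$ disjoint stretches of $\lfloor T/(k+1)\rfloor$ steps. Fix a district $\D_i$ and $0\le j\le k$. For each stretch and each $0\le l\le j$, consider the routes in $\D_i$ that have at most $l$ constant roads before the stretch, none inside it, and at most $j-l$ after it. There are at most $(k+1)^2$ such families. Their union is the family that defines $G_j(\D_i)$, since $j$ constant roads cannot meet all the stretches.

Conditioning on the roads outside its stretch turns each family into a window with
\[
H_0\le G_j(\D_i),\qquad H_1\le G_{j+1}(\D_i),\qquad\theta\le\theta_*=T^{-1/\alpha-\delta}.
\]
Windows with $\theta=0$ contribute nothing. Apply Lemma \ref{lem:gain} with $f(h)=\min(h,1)$, remove the conditioning, and sum over families and districts. By subadditivity,
\be
2^q(k+1)^2\,S_{j+1}\ \ge\ \ln(1/\theta_*)\,S_j,\qquad0\le j\le k.
\ee
Hence $S_{k+1}\to\infty$, and $S_{k-1}\to0$ if $k\ge1$. This proves the statements about $G_{k+1}$ and $G_{k-1}$.

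\emph{Concentration of $G_k$.}
Fix $\epsilon\in(0,1)$. Choose $r$ with $(r+1)^{-1/\alpha}\le\epsilon/(k+1)^2$, and choose $\beta<1$ with $\theta_*^\beta T^{1/\alpha}\to0$. If $X_{ik}>\epsilon$, then one of the windows above, with $j=k$, has $H_0>(r+1)^{-1/\alpha}$. Lemma \ref{lem:bottle} and (G3) give, uniformly in $i$,
\[
\Pr(X_{ik}>\epsilon)\le O(\theta_*^\beta)\Pr(X_{ik}>0)\le O(\theta_*^\beta T^{1/\alpha})\,\E X_{ik}.
\]
So $\sum_i\E X_{ik}^2\le(\epsilon+o(1))S_k$. Since $\epsilon$ is arbitrary, this sum tends to $0$.

Let $G'$ be the conductance of the routes that have at most $k$ constant roads and lie within some district, and let $Y=\min(G',2g)$. By (H1), $G'=G_k$ with probability tending to $1$, so $\E Y\to g$. Group the roads of the districts into independent blocks, where block $i$ contains the roads whose first district is $\D_i$. Let $Y^{(i)}$ be the value of $Y$ after block $i$ is redrawn. Districts disjoint from $\D_i$ are unaffected by this, so (G2) gives
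\[
Y-Y^{(i)}\le(1+2g)\sum_{i':\ \D_{i'}\cap\D_i\ne\emptyset}X_{i'k}.
\]
The Efron--Stein inequality \cite{BLM} now yields
\[
\operatorname{Var}Y\le\sum_i\E\,(Y-Y^{(i)})_+^2\le(1+2g)^2\Delta^2\sum_i\E X_{ik}^2\to0.
\]
Thus $G_k\to g$ in probability, and Lemma \ref{lem:pigou} gives $P\to\Pi_k(g)$.
\end{proof}

\subsection{Application to the lattice}

Two facts about the lattice are needed. They are proved in the appendices.

\begin{lemma}
\label{lem:sub}
Fix $d$, $\alpha$ and $\eta>0$, and let $T,W\to\infty$ with $\ln W=o(T)$. Uniformly over $p\le p_c-\eta$, one has $\bar P(p)\to1$. Moreover, there is $b>0$ such that every route has at least $bT$ constant roads, with probability tending to $1$ uniformly over the same range.
\end{lemma}

\begin{lemma}
\label{lem:tube}
In each setting of Theorem \ref{thm:lattice} there are $\delta>0$ and integers $\ell=\ell(T)$, with $(W/\ell)^d\ge T^{2/\alpha+2\delta}$ for large $T$, such that the following hold at $p=p_c$. With probability tending to $1$, no fast route moves a transverse distance greater than $\ell$ from its starting point. With probability bounded away from $0$, the tube $|z|\le2\ell$ contains a fast route. In setting (i) one can take $\ell=T$.
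\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Choose a maximal set of vertices in layer $0$ whose mutual distances exceed $\ell$. Take as districts the tubes of radius $2\ell$ around them. These are translates of one another, $\Delta$ depends only on $d$, and their number $m$ is at least a constant times $(W/\ell)^d$. Every vertex of layer $0$ is within distance $\ell$ of a chosen vertex. So (H1) holds with $k=0$ for all $p\le p_c$, by Lemma \ref{lem:tube} and monotonicity. In setting (i) every route lies within a district, and (H1) holds for every $k$.

At $p=p_c$, Lemma \ref{lem:tube} and (G3) show that $S_0$ is at least a constant times $mT^{-1/\alpha}$, which diverges. By Eq.\ (\ref{eq:diverge}), $G_0\to\infty$ in probability. Making roads congestible can only increase $G_0$. Lemma \ref{lem:pigou} therefore gives $P=1$ with probability tending to $1$, uniformly over $p\ge p_c$. Together with Lemma \ref{lem:sub} and the bound $P\le\Lambda$, this proves (a).

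Now fix $g>0$, and take $k=0$ for part (b) or any fixed $k$ for part (c). The quantity $\E\min(G_k,2g)$ is continuous in $p$ and vanishes at $p=0$. At $p_c$ it tends to $2g$, because $G_k\ge G_0$. For large $T$ one can therefore choose $p<p_c$ at which it equals $g$, and then (H3) holds. By Lemma \ref{lem:sub} any such choice has $p\to p_c$, since otherwise $G_k$ would vanish with probability tending to $1$ along a subsequence. In particular $p$ is bounded away from $0$.

It remains to check (H2). Let $\theta_\D$ be the probability that a given district contains a fast route. By Eq.\ (\ref{eq:diverge}) and (H3), $S_0\le S_k$ is bounded. Property (G3) then gives
\be
\theta_\D=O(T^{1/\alpha}/m)=O(T^{-1/\alpha-2\delta}).
\label{eq:rare}
\ee
This is (H2) for $k=0$ and large $T$.

Under the assumption of part (c), $m$ grows faster than any power of $T$, so $\theta_\D$ decays faster than any power. Let $n=\lfloor T/(k+1)\rfloor$. Restarting from the end of a fast path shows that $\sigma_{t+t'}\ge\sigma_t\sigma_{t'}$. For large $T$ one has $(k+2)n\ge T$, and hence $\sigma_n^{k+2}\le\sigma_T\le\theta_\D$. A stretch of $n$ steps in a district is thus crossed with probability at most $(4T+1)^d\,\theta_\D^{1/(k+2)}$, and (H2) holds again. Theorem \ref{thm:general} now gives (b) and (c).
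\end{proof}

The proof also shows that the peaks in part (c) are separated by valleys. Along the sequence that gives peak $k$ one has $G_k\to1$, while along the sequence that gives peak $k+1$ one has $G_k\to0$. For every $g<1$, the equation $\E\min(G_k,2g)=g$ therefore has a solution between the two. There the POA tends to $\Pi_k(g)$, which is arbitrarily close to $1$ when $g$ is small.

\section{Conclusion}

This paper has proved the connection between percolation and selfish inefficiency that was proposed in Ref.\ \cite{Skinner}, for wide lattices in every dimension and for two families with fixed aspect ratio. In these systems the lattice approaches the largest inefficiency that its cost functions permit, although its roads are placed independently. Because $\Lambda$ is unbounded in $\alpha$, setting (ii) also confirms Skinner's expectation that steep costs produce a much higher peak on the square lattice.

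The main remaining problem is the peak for linear costs at fixed aspect ratio in low dimensions. On the square lattice, the simulations of Ref.\ \cite{Skinner} indicate that the commute time at $p_c$ grows with the system size. The fast routes then cannot carry the traffic in bounded time, and the reduction to a single Pigou network does not apply. I see no reason to expect the height $4/3$ in that case. It would also be useful to extend Lemma \ref{lem:gain} to two-way roads, where routes no longer visit the roads in a common order.

\appendix

\section{POA below the threshold}

This appendix proves Lemma \ref{lem:sub} by a coarse-graining argument of the kind used in first-passage percolation. The one input is exponential decay below the threshold: for each $p<p_c$, the probability $\sigma_n(p)$ decays exponentially in $n$ \cite{Men,AB}.

Fix $\epsilon>0$, and then fix an integer $n$ with $d\ln(n+1)\le\epsilon^2n$. Let $p\le p_c-\eta$. On the infinite lattice, for each of the $(n+1)^d$ vertices $(y,n)$ that can be reached from the origin, let $D_n(y)$ be the least number of constant roads on a path to it. Put
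\[
\mu=\frac1n\min_y\E D_n(y),
\]
and let $y_*$ attain the minimum. For $W>n$ these quantities are the same on the periodic lattice.

First, $\mu\ge\mu_0$ for a constant $\mu_0>0$ that depends only on $d$ and $\eta$. To see this, join $j$ successive best paths with displacement $y_*$. By Markov's inequality, the resulting path has at most $2\mu jn$ constant roads with probability at least $1/2$. Now make each constant road congestible independently with probability $\eta/2$. The new density of congestible roads is at most $p_c-\eta/2$, so
\[
\sigma_{jn}(p_c-\eta/2)\ge\tfrac12(\eta/2)^{2\mu jn}.
\]
Letting $j\to\infty$ and using exponential decay gives the claim. From now on take $\epsilon<\mu_0/4$.

Next, let $D$ be the least number of constant roads on any route. There are at most $W^d(n+1)^{dT/n}\le W^de^{\epsilon^2T}$ ways to choose the positions of a route in layers $0,n,2n,\dots$. For each choice, the least number of constant roads on a path through those positions has mean at least $\mu T-n$. It changes by at most $1$ when all roads between two adjacent layers are altered. By the bounded differences inequality \cite{BLM}, it falls $\epsilon T$ below its mean with probability at most $e^{-2\epsilon^2T}$. For large $T$, therefore,
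\be
\Pr\left(D<(\mu-2\epsilon)T\right)\le W^de^{-\epsilon^2T}\to0.
\label{eq:D}
\ee
This proves the second statement of the lemma, with $b=\mu_0/2$.

Finally, construct a trial flow $\hat x$. From each vertex $(z,0)$, send traffic $W^{-d}$ through the points $(z+jy_*,jn)$ along best paths, and complete the last fewer than $n$ steps arbitrarily. Then $\E A(\hat x)\le\mu T+n$. Each road is used by at most $(2n+1)^d$ of these routes, so
\[
B(\hat x)\le T\left[(2n+1)/W\right]^{\alpha d}=o(T).
\]
Every unit flow has $A\ge D$, and the equilibrium minimizes $A+B/(\alpha+1)$. Hence $\copt\ge D$ and
\[
0\le\ceq-D\le(\alpha+1)\left[A(\hat x)+B(\hat x)-D\right].
\]
By Eq.\ (\ref{eq:D}), the right side has mean at most $3(\alpha+1)\epsilon T$ for large $T$. Using $P\le\Lambda$ on the event $D<\mu_0T/2$ gives
\[
\bar P(p)-1\le6(\alpha+1)\epsilon/\mu_0+o(1),
\]
uniformly in $p$. Since $\epsilon$ is arbitrary, the lemma follows.

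\section{Transverse spread of critical paths}

This appendix proves Lemma \ref{lem:tube}. On the infinite lattice at $p_c$, let $\omega_T$ be the probability that a fast path from the origin moves a transverse distance greater than $\ell$ within $T$ steps. In each setting I choose $\ell\le T$ so that $\omega_T$ decays faster than any power of $T$.

\emph{Setting (i).} Take $\ell=T$. Then $\omega_T=0$ and $(W/\ell)^d\ge T^{(a-1)d}$, where $(a-1)d>2/\alpha$.

\emph{Setting (ii).} Duminil-Copin, Tassion and Teixeira proved the following for $d=1$ (Ref.\ \cite{DTT}, Theorems 1.2 and 1.3 and Proposition 4.1). There are constants $\epsilon_0,b_0\in(0,1)$ and integers $w_n=O(n^{1-\epsilon_0})$ such that, at $p_c$, the box $[0,w_n]\times[0,3n]$ is crossed from $z=0$ to $z=w_n$ with probability at most $1-b_0$.

Take $\ell=\lceil T^{1-\epsilon_0}\ln^2T\rceil$. A path counted by $\omega_T$ crosses a fixed row of at least a constant times $\ln^2T$ disjoint boxes of this kind, with $n=T$, on one side of the origin or the other. These crossings are independent, so $\omega_T$ decays faster than any power. Since $W/\ell=T^{\epsilon_0-o(1)}$, one can take $\alpha_0=2/\epsilon_0$.

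\emph{Setting (iii).} Let $\tau_p(z,t)$ be the probability of a fast path from the origin to $(z,t)$, and let $\chi_p=\sum_{z,t}\tau_p(z,t)$. For $d\ge9$, the results of Chen, Handa and Kamijima \cite{CHK} give a constant $b_1$ such that, for $p<p_c$ near $p_c$,
\be
\chi_p\le\frac{b_1}{p_c-p},\qquad\sum_{z,t}z_1^2\,\tau_p(z,t)\le b_1\chi_p^2.
\label{eq:mf}
\ee
The first bound is in their Corollary 1.3. The second follows from their uniform bound on the function $g_3$ [their Eq.\ (1.17) and Propositions 1.5--1.7], evaluated, in their notation, at $l=0$ and $z=1$ with $k\to0$. That bound controls the second moment of $\tau_p$ convolved with one step, which dominates $\tau_p$ for $t\ge1$.

Keeping each congestible road of a critical configuration with probability $p/p_c$ shows that $\tau_p(z,t)\ge(p/p_c)^t\tau_{p_c}(z,t)$. Taking $p=p_c(1-1/T)$ in Eq.\ (\ref{eq:mf}) therefore gives
\[
\sum_{t\le T}\sum_zz_1^2\,\tau_{p_c}(z,t)\le b_2T^2
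\]
for some constant $b_2$. Let $R=\lceil(2b_2T^2)^{1/3}\rceil$. Then some integer $r\in[R,2R)$ satisfies
\[
\sum_{t\le T}\ \sum_{z:\,z_1=r}\tau_{p_c}(z,t)\le\frac{b_2T^2}{R^3}\le\frac12.
\]
A path that reaches $z_1=jr$ visits the planes $z_1=r,2r,\dots,jr$ in order, and the pieces between these visits use disjoint sets of layers of roads. Summing over the visited vertices bounds the probability of such a fast path, within $T$ steps, by $2^{-j}$. By symmetry the same holds in all $2d$ transverse directions. So $\omega_T$ decays faster than any power for $\ell=\lceil T^{2/3}\ln^2T\rceil$. Here $(W/\ell)^d=T^{d/3-o(1)}$, and $d/3>2/\alpha$ by assumption.

In all three settings $\ell/W\to0$. An event that depends on a region of transverse size $O(\ell)$ thus has the same probability on the periodic lattice as on the infinite one. The probability that some fast route moves farther than $\ell$ is at most $W^d\omega_T$, which tends to $0$.

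For the crossing of the tube I use a standard finite-size criterion. Divide each layer of the infinite lattice into cells of side $2\ell$. Let $\nu(p)$ be the expected number of cells reached by fast paths of $T$ steps that start anywhere in a given cell, maximized over the parity of the starting layer. Disjoint stretches are independent, so $\sigma_{jT}(p)\le\nu(p)^j$. Since $\nu$ is continuous, it follows that $\nu(p_c)\ge1$. Otherwise percolation would fail slightly above $p_c$.

Let $\zeta$ be the probability at $p_c$ that a fast path of $T$ steps starts in a given cell. Unless some such path moves farther than $\ell$, at most $3^d$ cells are reached. Hence
\[
1\le\nu(p_c)\le3^d\zeta+(2T+3)^d(2\ell)^d\omega_T,
\]
and so $\zeta\ge3^{-d}-o(1)$. The vertices of a cell can be translated into the region $|z|\le\ell$ of layer $0$. The tube $|z|\le2\ell$ therefore contains a fast route with probability at least $\zeta-(2\ell)^d\omega_T\ge3^{-d}-o(1)$. This completes the proof.

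\end{document}
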